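\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Sample Weights for Regression with Missing Covariates:\\
Minimax Rates That Depend on the Number of Response Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted learner such as WeightedPFN receives an incomplete table as a list of complete cases, each with a nonnegative weight. When the selection probability is unknown, we ask whether this summary loses anything and which weights should be used. We consider an $s$-smooth regression function of $d$ covariates. The response and $d_1$ covariates are always observed, the others are missing at random with a $t$-smooth selection probability bounded away from zero, and the joint density is only bounded above and below on a regular support. For a response with $K\ge3$ values and $t\le1$, we prove that the minimax pointwise root mean squared error is of order
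\[
\max\bigl\{n^{-1/(2+d/s)},\ n^{-(K+1)/(2+d/s+Kd_1/t)}\bigr\}.
\]
Below a smoothness threshold, the exponent therefore depends on how many values the response can take. Weighted local polynomial regression attains the rate, with weights that are products of cell counts. These weights do not restore the original distribution, and below the threshold they estimate the regression function polynomially faster than any method can estimate the covariance between an observed and a missing covariate. For a continuous response, we determine the minimax exponent for every $t>0$.
\end{abstract}

\section{Introduction}

Sample weights allow one learning algorithm to serve many statistical problems. \citet{xia2026} use this idea to build WeightedPFN, a tabular foundation model that accepts a weight for each observation and is pretrained on missing-data tasks. Their theory treats the weights as given. In their missing-data experiments, as in most applications, the probability of being a complete case is unknown, and the weights are reciprocals of fitted probabilities. Two examples describe the setting and its difficulty.

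\begin{example}[A graded outcome and an optional test]
A clinic records a severity grade $Y$ and routine measurements $U$ for every patient. An expensive test $V$ is ordered with an unknown probability $\pi(U,Y)$. The target is the mean grade given $X=(U,V)$. This is the mechanism that \citet{xia2026} call X+Y selection, and an unweighted analysis of the complete cases is generally biased.
\end{example}

\begin{example}[Post-stratification]\label{ex:post}
One can divide the range of $U\in[0,1]^{d_1}$ into cells and, for each cell and grade, weight the complete cases by the ratio of all records to complete records. Small cells are desirable because $\pi$ varies within a cell. If their width is much below $n^{-1/d_1}$, however, almost every record is alone in its cell. Almost all complete cases then receive weight one, and the selection bias returns.
\end{example}

Formally, a weighted learner estimates $\E(WY\mid X)/\E(W\mid X)$. Multiplying $W$ by a positive function of $X$ leaves this ratio unchanged, so good weights need not approximate $1/\pi$. This raises the question we study. Among all ways of weighting the complete cases, which gives the fastest rate, and can an estimator that reads the entire incomplete table do better?

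We assume that the regression function and $\pi$ have H\"older smoothness $s$ and $t$, that $\pi$ is bounded away from zero, and that the density of $(X,Y)$ is bounded above and below on a regular support. Error is measured pointwise. We obtain three results.

First, for a response with $K\ge3$ values and $t\le1$, we find the minimax rate up to constants and show that weighting attains it. If $t<d_1s/(2s+d)$, the rate is $n^{-(K+1)/(2+d/s+Kd_1/t)}$, so each additional response value costs a power of $n$. The optimal weights clear the denominators in Example~\ref{ex:post}. They remain valid in cells so small that only a vanishing fraction contain the $K+1$ records that they need. The lower bound shows that groups of $K$ nearby records can carry no information at all about the target.

Second, we show that this rate cannot be reached by reconstructing the original distribution. In the same regime, the covariance between an observed and a missing covariate cannot be estimated faster than $n^{-t/d_1-o(1)}$. This single moment is thus polynomially harder to estimate than the regression function.

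Third, for a continuous response and any $t>0$, we show that the minimax exponent is the smaller of $s/(2s+d)$ and $t/(d_1+1)$, and that bounded positive weights attain it. For continuous responses and for $K\ge3$, this also locates, without the restriction $t\le1$, the smoothness above which estimating the weights costs nothing in rate.

\subsection{Related work}

Inverse probability weighting for missing regressors was developed by \citet{robins1994}. \citet{wang1998} study weighted local linear regression, and \citet{efromovich2011} studies optimal series estimation with a single predictor missing at random. Minimax guarantees for pretrained Transformers are given by \citet{ching2026} without weights and by \citet{xia2026} with given weights.

The closest work concerns targets that are obscured by rough nuisance functions \citep{robins1997,robins2008,robins2009}. For conditional treatment effects, \citet{kennedy2024} obtain a rate governed by pairs of nearby observations. It is our formula with $K=1$, $d_1=d$, and $t$ equal to the sum of their two nuisance smoothness indices. \citet{hou2026} show that the treatment-effect rate depends on the smoothness of the design, and \citet{aronow2026} treat variance estimation under rough designs. The exponents in our second and third results are of the kind that the literature on rough designs leads one to expect. The main new result is the first. We know of no earlier minimax rate for regression with missing covariates whose exponent depends on the number of response values.

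Several ingredients are borrowed. Clearing denominators in sparse strata is the idea of the Mantel--Haenszel estimator \citep{mantel1959,breslow1981}, and overlap weights also exploit multiplication by a function of the covariates \citep{li2018}. Our second weighting combines a geometric series for a reciprocal \citep{booth2007} with undersmoothing on separate folds \citep{newey2018}. The lower bounds use moment matching \citep{lepski1999} and, as in \citet{kennedy2024}, designs that vanish between small cubes.

\subsection{Outline}

Section~\ref{sec:method} defines the weights and the learner. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the supplementary material that follows the references.

\section{Methodology}\label{sec:method}

Let $X=(U,V)\in[0,1]^{d_1}\times[0,1]^{d_2}$, where $d_1,d_2\ge1$ and $d=d_1+d_2$, and let $Y\in[0,1]$. The variables $Z=(U,Y)$ are always observed, while $V$ is observed only if $S=1$. We assume that $V$ is missing at random:
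\[
\Pp(S=1\mid X,Y)=\pi(Z).
\]
The data are $n$ independent records $(U_i,Y_i,S_i,S_iV_i)$, and the target is $m(x)=\E(Y\mid X=x)$. Our weights $W_i\ge0$ are computed from $(Z_i,S_i)_{i=1}^n$ and vanish on incomplete records. The learner sees only the weighted complete cases.

\subsection{Weight construction}

\paragraph{Count weights.}
Suppose that $Y$ takes the values $y_1,\ldots,y_K$. Partition $[0,1]^{d_1}$ into $J^{d_1}$ equal cubes, called cells. Let $N_{bk}$ be the number of records with $U$ in cell $b$ and $Y=y_k$, and let $M_{bk}$ be the number of those that are complete. A record $i$ in cell $b$ with $Y_i=y_k$ receives the weight
\begin{equation}\label{eq:count}
W_i=S_i\,(N_{bk}-1)\prod_{l\ne k}M_{bl}.
\end{equation}
This is the post-stratification weight $N_{bk}/M_{bk}$ multiplied by $\prod_lM_{bl}$, with record $i$ removed from the numerator. A cell that lacks a complete case for some response value is discarded entirely.

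To see why this works, suppose that $\pi(\cdot,y_k)$ equals a constant $\pi_{bk}$ on cell $b$, and write $P_{bk}=\Pp(U\in b,Y=y_k)$. Given $(X_i,Y_i)$, the mean of $W_i$ is proportional to
\[
\pi_{bk}\cdot P_{bk}\cdot\prod_{l\ne k}\pi_{bl}P_{bl}=\prod_{l=1}^K\pi_{bl}P_{bl}.
\]
The right side is unknown and may change erratically from cell to cell, but it does not depend on $k$. It therefore cancels from the weighted conditional mean, however sparse the cells are.

\paragraph{Series weights.}
This construction applies to both discrete and continuous responses. Put $q=d_1$ in the discrete case and $q=d_1+1$ in the continuous case, and suppose that $\pi\ge1/B$. For sufficiently large constants $C_1,C_2$, set aside $R=\lceil C_1\log n\rceil$ disjoint folds of size $n'=\lfloor n/(2R)\rfloor$. On fold $l$, regress $S$ on $Z$ by local polynomials of degree $\lceil t\rceil-1$, using a cubical window of radius $(C_2\log n/n')^{1/q}$. In the discrete case, smooth over $U$ separately for each response value. Set the fit to one where it is not unique, clip it to $[1/(2B),2]$, and call the result $\hat\pi_l$. Records in the folds receive weight zero, and the others receive
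\begin{equation}\label{eq:series}
W_i=S_i\hat w(Z_i),\qquad
\hat w(z)=\frac12\sum_{r=0}^R\prod_{l=1}^r\Bigl\{1-\frac{\hat\pi_l(z)}2\Bigr\}\in[1/2,\,2B].
\end{equation}
Since the factors are independent, $\hat w$ avoids the bias caused by inverting a noisy estimate.

\subsection{Weighted learner}

For either weighting we use weighted local polynomial regression. Given a point $x_0$ and a bandwidth $h$, minimize
\[
\sum_{i:S_i=1}W_i\,\ind\{\|X_i-x_0\|_\infty\le h\}\{Y_i-f(X_i)\}^2
\]
over polynomials $f$ of degree at most $\lceil s\rceil-1$. The prediction $\hat m(x_0)$ is the value of the minimizer at $x_0$, clipped to $[0,1]$. It is zero if the minimizer is not unique.

\section{Theoretical properties}\label{sec:theory}

Fix $s,t>0$ and $B\ge1$. The H\"older ball $\Hh^s(B)$ on a unit cube consists of functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and whose derivatives of that order are H\"older with exponent $s-\lceil s\rceil+1$ and constant $B$. A closed set $E\subseteq[0,1]^j$ is \emph{$B$-regular} if, for all $e\in E$ and $0<r\le1$, the part of $E$ within sup-distance $r$ of $e$ has volume at least $r^j/B$.

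\medskip\noindent
\textbf{Assumption 1:} The pair $(X,Y)$ has a density that lies in $[1/B,B]$ on $\mathcal X\times\mathcal Y$ and vanishes elsewhere, where $\mathcal X=\mathcal U\times[0,1]^{d_2}$ and $\mathcal U$ is $B$-regular. In the discrete case, $\mathcal Y$ is a fixed set of $K$ distinct values with counting measure. In the continuous case, $\mathcal Y$ is a $B$-regular subset of $[0,1]$ with Lebesgue measure.

\smallskip\noindent
\textbf{Assumption 2:} On $\mathcal X$, the regression function $m$ agrees with a member of $\Hh^s(B)$.

\smallskip\noindent
\textbf{Assumption 3:} The selection probability satisfies $\pi\ge1/B$. In the discrete case, $\pi(\cdot,y_k)\in\Hh^t(B)$ for every $k$. In the continuous case, $\pi\in\Hh^t(B)$.
\medskip

Assumption 1 is a version of the strong density condition of \citet{audibert2007}. It covers densities bounded above and below on the whole cube and imposes no smoothness on them. Write $\mathcal P_K$ and $\mathcal P_\infty$ for the discrete and continuous models. So that they contain the laws used in our lower bounds, we take $B\ge16^dK$ for $\mathcal P_K$ and $B\ge16^d$ for $\mathcal P_\infty$. Our criterion is
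\[
\Risk_n(\hat m,\mathcal P)=\sup_{P\in\mathcal P}\ \sup_{x\in\mathcal X}
\bigl[\E_P\{\hat m(x)-m(x)\}^2\bigr]^{1/2},
\qquad
\Risk_n(\mathcal P)=\inf_{\hat m}\Risk_n(\hat m,\mathcal P).
\]
The infimum is over all estimators based on the full incomplete table. An upper bound on this criterion also bounds the integrated error. Below, $n$ is sufficiently large, and the constants $c,C>0$ may depend on $d,s,t,B$, the values $y_k$, and $\eta$ where it appears.

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $K\ge3$ and $0<t\le1$, and put
\begin{equation}\label{eq:rate}
\varepsilon_n=\max\bigl\{n^{-1/(2+d/s)},\ n^{-(K+1)/(2+d/s+Kd_1/t)}\bigr\}.
\end{equation}
Let $\hat m$ use the count weights with $J=\lceil\max\{n^{1/d_1},\varepsilon_n^{-1/t}\}\rceil$ and the bandwidth $h=\varepsilon_n^{1/s}$. Then
\[
c\,\varepsilon_n\le\Risk_n(\mathcal P_K)\le\Risk_n(\hat m,\mathcal P_K)\le C\varepsilon_n .
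\]
The lower bound also holds for $t>1$, and the upper bound also holds for $K=2$.
\end{theorem}

The first term in \eqref{eq:rate} is the rate with no missing data \citep{stone1980}. The second is larger exactly when $t<d_1s/(2s+d)$. It arises from the error bound
\begin{equation}\label{eq:three}
h^s+\rho^t+\{nh^d(n\rho^{d_1})^K\}^{-1/2},\qquad \rho=1/J\le n^{-1/d_1}.
\end{equation}
Here $h^s$ is the smoothing bias, and $\rho^t$ is the bias from the variation of $\pi$ within a cell. The last term is the standard deviation. Of the roughly $nh^d$ complete cases in the window, only a fraction of order $(n\rho^{d_1})^K$ have the $K$ companions needed for a positive weight.

The lower bound shows that these companions are necessary for every estimator. We construct two priors with different regression functions under which any $K$ records in a cell have exactly the same joint law.

The count weights distort the distribution of $U$. The next theorem shows that no weights can both undo this distortion and retain the same accuracy. Superscripts denote coordinates.

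\begin{theorem}\label{thm:cov}
Let $K\ge2$, $0<t\le d_1/2$, and $\eta>0$. Every estimator $\hat\vartheta$ satisfies
\[
\sup_{P\in\mathcal P_K}\bigl[\E_P\{\hat\vartheta-\Cov_P(U^{(1)},V^{(1)})\}^2\bigr]^{1/2}\ge c\,n^{-t/d_1-\eta}.
\]
\end{theorem}

If $t<d_1s/(2s+d)$, then $\varepsilon_n$ is polynomially smaller than $n^{-t/d_1}$. For example, take $d_1=6$, $d_2=2$, $s=4$, and a Lipschitz selection probability. The minimax regression rate is $n^{-2/11}$ for three response values and $n^{-3/17}$ for five. The covariance cannot be estimated faster than $n^{-1/6-o(1)}$, and the usual rate for estimating $\pi$ itself is only $n^{-1/8}$.

As $K$ grows, the second exponent in \eqref{eq:rate} tends to $t/d_1$, and the gain from sparse cells fades. For a continuous response, no polynomial gain remains.

\begin{theorem}\label{thm:cont}
Let $t,\eta>0$ and $q=d_1+1$. Let $\hat m$ use the series weights and $h=n^{-1/(2s+d)}$. Then
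\begin{align*}
\Risk_n(\mathcal P_\infty)&\ge c\bigl\{n^{-s/(2s+d)}+n^{-t/q-\eta}\bigr\},\\
\Risk_n(\hat m,\mathcal P_\infty)&\le C\bigl\{n^{-s/(2s+d)}+(n^{-1}\log^2n)^{t/q}\bigr\}.
\end{align*}
The upper bound also holds on $\mathcal P_K$, with $q=d_1$.
\end{theorem}

Comparing the exponents in Theorems~\ref{thm:main} and~\ref{thm:cont} gives the following.

\begin{corollary}[When estimated weights cost nothing]
Consider $\mathcal P_K$ with $K\ge3$ and $q=d_1$, or $\mathcal P_\infty$ with $q=d_1+1$. If $t>qs/(2s+d)$, the series weights attain the rate $n^{-s/(2s+d)}$. If $t<qs/(2s+d)$, the minimax rate is slower by a power of $n$.
\end{corollary}

By contrast, an analysis that carries over the error $n^{-t/(2t+q)}$ of a fitted selection probability requires the stronger condition $t\ge qs/d$.

\section{Discussion}\label{sec:disc}

In the setting of Theorem~\ref{thm:main}, replacing an incomplete table by nonnegatively weighted complete cases loses nothing in rate, and for a continuous response it loses nothing in exponent. This supports the input format of weighted foundation models. It also shows that, for a discrete response and rough selection, good weights can look very different from inverse probabilities. Our guarantees are for local polynomial regression with known smoothness. Count weights are dependent and not uniformly bounded, so the Transformer guarantee of \citet{xia2026} does not apply to them as it stands.

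We have not determined the discrete-response rate below the threshold when $K=2$, when $t>1$, or for integrated error. Our lower bounds use supports with gaps, and we do not know whether they persist when the density must be positive on the whole cube.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Upper bounds}

We use the following fact twice. If $\Phi$ is the vector of monomials up to a fixed degree and $E\subseteq[-1,1]^j$ has volume at least $c$, then
\begin{equation}\label{eq:norming}
\int_E\Phi\Phi^\top\succeq c'I,
\end{equation}
with $c'>0$ not depending on $E$. Otherwise, compactness would give a unit vector $e$ and sets $E_i$ of volume at least $c$ with $\int_{E_i}(e^\top\Phi)^2\to0$. This is impossible, because the zero set of a nonzero polynomial is null.

Fix $x_0=(u_0,v_0)\in\mathcal X$ and $h\le1$, and let $Q=\{x:\|x-x_0\|_\infty\le h\}$. A \emph{test function} is a measurable $\varphi(x,y)$ with $|\varphi|\le1$ that vanishes for $x\notin Q$.

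\begin{lemma}\label{lem:lp}
Let $\Gamma:\mathcal X\to[0,C]$ satisfy $\Gamma\ge c$ on a subset of $Q\cap\mathcal X$ of volume at least $ch^d$. Suppose that, for some $\lambda,\Delta>0$ and every test function,
\begin{equation}\label{eq:balance}
\E\Bigl[\lambda^{-1}\sum_iW_i\varphi(X_i,Y_i)-h^{-d}\E\{\Gamma(X)\varphi(X,Y)\}\Bigr]^2\le\Delta^2 .
\end{equation}
Then $\E\{\hat m(x_0)-m(x_0)\}^2\le C'(h^{2s}+\Delta^2)$.
\end{lemma}

\begin{proof}
Write $\Phi_h(x)=\Phi\{(x-x_0)/h\}\ind\{x\in Q\}$, with monomials of degree at most $\lceil s\rceil-1$. Let $m_*$ be the Taylor polynomial of $m$ at $x_0$ of that degree, and put
\[
\hat G=\lambda^{-1}\sum_iW_i\Phi_h(X_i)\Phi_h(X_i)^\top,\qquad
\hat e=\lambda^{-1}\sum_iW_i\Phi_h(X_i)\{Y_i-m_*(X_i)\}.
\]
By \eqref{eq:balance}, these are within $C\Delta$ in root mean square of
\[
G=h^{-d}\E(\Gamma\Phi_h\Phi_h^\top),\qquad e=h^{-d}\E\{\Gamma\Phi_h(m-m_*)\},
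\]
where we used that $\Gamma$ depends on $X$ only. We have $\|e\|\le Ch^s$, and $G\succeq c'I$ by \eqref{eq:norming}. Outside an event of probability at most $C\Delta^2$, it follows that $\hat G\succeq c'I/2$, and then $|\hat m(x_0)-m(x_0)|\le\|\hat G^{-1}\hat e\|\le C\|\hat e\|$. On the exceptional event, the error is at most one.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:main}}

Put $\rho=1/J$ and $\mu=n\rho^{d_1}$. Then $\mu\le1$ and $\rho\le n^{-1/d_1}\le h$. For cells of positive probability, let $\bar\pi_{bk}=\Pp(S=1\mid U\in b,Y=y_k)$. Define
\[
\lambda=n(n-1)\cdots(n-K)\,h^d\rho^{Kd_1},\qquad
\Gamma(u,v)=\rho^{-Kd_1}\prod_{l=1}^K\bar\pi_{bl}P_{bl}\quad(u\in b).
\]
We have $\Gamma\le B^K$ and $\bar\pi_{bl}P_{bl}\ge B^{-2}|\mathcal U\cap b|$. The cells meeting the $u$-projection of $Q$ have total volume at most $(4h)^{d_1}$. Among them, those with $|\mathcal U\cap b|<4^{-d_1}\rho^{d_1}/(2B)$ contain volume at most $h^{d_1}/(2B)$ of $\mathcal U$. The projection contains volume at least $h^{d_1}/B$ of $\mathcal U$. Hence $\Gamma\ge c$ on a subset of $Q\cap\mathcal X$ of volume at least $h^d/(2B)$.

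Fix a test function. For a tuple $I=(i_0,\ldots,i_K)$ of distinct indices, set $D_I=0$ unless all its records lie in one cell and, for $l=1,\ldots,K$, record $i_l$ is complete with response $y_l$. In that case set $D_I=\varphi(X_{i_k},y_k)$, where $y_k=Y_{i_0}$. By \eqref{eq:count},
\[
\sum_iW_i\varphi(X_i,Y_i)=\sum_ID_I .
\]
Independence of the records gives
\[
\lambda^{-1}\E\sum_ID_I
=h^{-d}\sum_{b,k}\E\Bigl[\ind\{U\in b,Y=y_k\}\,\frac{\pi(U,y_k)}{\bar\pi_{bk}}\,\Gamma(X)\varphi(X,Y)\Bigr].
\]
Since $t\le1$, the ratio is $1+O(\rho^t)$. The bias in \eqref{eq:balance} is therefore $O(\rho^t)$.

Disjoint tuples give independent terms. Suppose that $I$ and $I'$ overlap and contain $r$ distinct indices in total. If $D_ID_{I'}\ne0$, all $r$ records lie in one cell and one of them has $X\in Q$. Since the two terms have equal means,
\[
\Cov(D_I,D_{I'})\le\E|D_ID_{I'}|\le Ch^d\rho^{d_1(r-1)} .
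\]
There are at most $Cn^r$ such pairs, so
\[
\Var\Bigl(\sum_ID_I\Bigr)\le Cnh^d\sum_{r=K+1}^{2K+1}\mu^{r-1}\le Cnh^d\mu^K .
\]
As $\lambda\ge cnh^d\mu^K$, Lemma~\ref{lem:lp} bounds the root mean squared error by a multiple of \eqref{eq:three}. Finally, $h^s=\varepsilon_n$, $\rho^t\le\varepsilon_n$, and, by \eqref{eq:rate},
\[
nh^d\mu^K\ge c\min\bigl\{n\varepsilon_n^{d/s},\ n^{K+1}\varepsilon_n^{d/s+Kd_1/t}\bigr\}\ge c\,\varepsilon_n^{-2}.
\]
This proves the bound for every $K\ge2$. \qed

\subsection{The upper bound in Theorem~\ref{thm:cont}}

Let $\rho=(C_2\log n/n')^{1/q}$. It is of order $(n^{-1}\log^2n)^{1/q}$, and $\rho\le h$ because $q\le d$. Fix $z\in\mathcal U\times\mathcal Y$ and a fold. By regularity, \eqref{eq:norming}, and Bernstein's inequality, with probability at least $1-Cn^{-cC_2}$ the window at $z$ contains at most $Cn'\rho^q$ records, and the Gram matrix of the rescaled monomials is at least $cn'\rho^qI$.

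On this event, the unclipped fit is a linear combination of the $S_i$ that reproduces polynomials and has coefficients bounded by $C/(n'\rho^q)$. It is thus bounded, and its mean given the $Z_i$ is $\pi(z)+O(\rho^t)$. By Hoeffding's inequality, it is clipped with probability at most $2n^{-cC_2}$. For large $C_2$ we obtain $\E\hat\pi_l(z)=\pi(z)+O(\rho^t)$. Independence of the folds then gives, for large $C_1$,
\[
\E\hat w(z)=\frac{1-\{1-\E\hat\pi_1(z)/2\}^{R+1}}{\E\hat\pi_1(z)}=\frac1{\pi(z)}+O(\rho^t).
\]

Let $n''\ge n/2$ be the number of records outside the folds, and fix a test function. Given the folds, the average $\sum_iW_i\varphi(X_i,Y_i)/n''$ has variance at most $Ch^d/n$ and mean $I_\varphi=\int\hat w\pi\varphi\,dP$. By the last display, $\E I_\varphi=\E\varphi+O(h^d\rho^t)$.

Replacing one record in a fold changes $\hat w$ only within distance $\rho$ of its old or new position. It therefore changes $I_\varphi$ by at most $C\rho^qh^{d_2}$, and leaves it unchanged unless one of the two positions has $\|U-u_0\|_\infty\le2h$. The Efron--Stein inequality yields
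\[
\Var(I_\varphi)\le Cnh^{d_1}\rho^{2q}h^{2d_2}\le C(h^d/n)\,h^{d_2}\log^4n\le Ch^d/n .
\]
Now apply Lemma~\ref{lem:lp} with $\Gamma=1$, $\lambda=n''h^d$, and $\Delta^2=C\{\rho^{2t}+(nh^d)^{-1}\}$. \qed

\section{Moment matching within a cell}\label{s:moment}

Fix $L\ge3$, distinct nonzero numbers $a_1,\ldots,a_L$, and a strictly positive probability vector $p^*$ with $\sum_ka_kp^*_k=0$. Constants in this section and in Lemma~\ref{lem:hell} may depend on these choices. Put
\[
\Lambda=\Bigl\{p\in\R^L:\sum_kp_k=1,\ \sum_ka_kp_k=0\Bigr\},\qquad
\omega_k=(a_k,1),\qquad
\gamma_k=\prod_{l\ne k}(a_k-a_l)^{-1}.
\]
Divided differences of order at least two annihilate affine functions, so $\sum_k\gamma_k\omega_k=0$.

Let $\Lambda_k=\{p\in\Lambda:p_k=0\}$. These sets are $L$ distinct hyperplanes of the affine space $\Lambda$. Indeed, $p_k$ is not constant on $\Lambda$, because $\gamma$ is a direction of $\Lambda$ and $\gamma_k\ne0$. A linear form vanishing on $\Lambda$ is a multiple of $\sum_ia_ip_i$, which involves all $L$ coordinates, so $p_k$ and $p_l$ are not proportional on $\Lambda$.

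Similarly, if $L\ge4$, the sets $\Lambda_k\cap\Lambda_l$ with $l\ne k$ are $L-1$ distinct hyperplanes of $\Lambda_k$. This is the preceding statement with $a_k$ deleted, since its proof did not use $p^*$.

\begin{lemma}\label{lem:alg}
Let $\sigma\ne0$, and let $F(p,r,g)$ be a polynomial of total degree at most $L$ on $\Lambda\times\R^L\times\R^2$. Suppose that $F$ and $\partial F/\partial g_2$ vanish at all points
\[
\Bigl(p,\ (\xi_kp_k)_k,\ \sigma\sum_k\gamma_k\xi_k\omega_k\Bigr),\qquad p\in\Lambda,\ \xi\in\R^L .
\]
Then $F=0$.
\end{lemma}

\begin{proof}
Scaling $\xi$ shows that each part of $F$ that is homogeneous in $(r,g)$ satisfies the hypothesis. If the lemma fails, choose a counterexample that is homogeneous in $(r,g)$ of the smallest degree $j$. Clearly $j\ge1$. Consider the operators
\[
\mathcal D_k=p_k\frac{\partial}{\partial r_k}+\sigma\gamma_k\,\omega_k\cdot\nabla_g .
\]
At the displayed points, $\mathcal D_k$ acts as $\partial/\partial\xi_k$. It commutes with $\partial/\partial g_2$ and does not increase total degree. Thus $\mathcal D_kF$ satisfies the hypothesis and is homogeneous of degree $j-1$, so it is zero. Consequently, for all $p,\xi,g$,
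\begin{equation}\label{eq:inv}
F\Bigl(p,\ (\xi_kp_k)_k,\ g+\sigma\sum_k\gamma_k\xi_k\omega_k\Bigr)=F(p,0,g)=:F_0(p,g).
\end{equation}
Points with all $p_k\ne0$ are dense in $\Lambda$, so $F_0\ne0$. It is a form of degree $j$ in $g$ whose coefficients have degree at most $L-j<L$ in $p$. We obtain a contradiction by showing that it vanishes on each of the $L$ hyperplanes $\Lambda_k$.

For $p\in\Lambda_k$, identity \eqref{eq:inv} shows that $F_0(p,\cdot)$ is invariant under translation along $\omega_k$. Hence
\begin{equation}\label{eq:power}
F_0(p,g)=c_k(p)(g_1-a_kg_2)^j\qquad(p\in\Lambda_k),
\end{equation}
where $c_k$ has degree at most $L-j$. If $j=1$, the hypothesis at $\xi=0$ gives $\partial F_0/\partial g_2=0$. Since $a_k\ne0$, we get $c_k=0$.

Suppose that $j\ge2$, and let $l\ne k$. In \eqref{eq:inv}, take $\xi$ to be the unit vector $e_l$ and $g=-\sigma\gamma_l\omega_l$. This gives
\begin{equation}\label{eq:div}
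p_l^{\,j}F(p,e_l,0)=(-\sigma\gamma_l)^jF_0(p,\omega_l)\qquad(p\in\Lambda).
\end{equation}
On $\Lambda_k$, \eqref{eq:power} gives $F_0(p,\omega_l)=c_k(p)(a_l-a_k)^j$. If $L=3$, the right side of \eqref{eq:div} has degree at most one and is divisible by $p_l^2$, so it is zero and $c_k=0$. If $L\ge4$, \eqref{eq:div} shows that $c_k$ vanishes on all $L-1$ hyperplanes $\Lambda_k\cap\Lambda_l$. Its degree is at most $L-2$, so again $c_k=0$.
\end{proof}

In the next lemma, $p$ will be the vector of response frequencies in a cell, $\xi$ will perturb the selection probabilities, and $\alpha$ will describe dependence on the missing covariates.

\begin{lemma}\label{lem:prior}
There are $\theta,C>0$ and $0<\delta_0\le1/2$ such that, for every $0<\delta\le\delta_0$, there exist finitely supported laws $\nu_0,\nu_1$ of $(p,\sigma,\xi,\alpha)\in\Lambda\times\R\times[-1,1]^L\times\R^L$ with the following properties.
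\begin{enumerate}
\item[(a)] Under both laws, $|p_k-p_k^*|+|\alpha_k|\le p_k^*/2$ and $|\alpha_k-\sigma\gamma_k|\le C\delta$ for all $k$.
\item[(b)] Under $\nu_0$, $\sum_ka_k\alpha_k=0$. Under $\nu_1$, $\sum_ka_k\alpha_k=\theta\delta$ and $\sum_k\alpha_k=0$.
\item[(c)] The two laws have the same marginal for $(p,\xi)$ and the same marginal for $(p,\sigma)$.
\item[(d)] Put $r_k=\xi_kp_k$ and $\beta_k=(1+\delta\xi_k)\alpha_k$. Every polynomial of degree at most $L$ in $(p,r,\beta)$ has the same mean under both laws.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a family of laws.} Choose finite sets $\Omega_p\subset\Lambda$, $\Omega_\sigma\subset\R$, and $\Omega_\xi\subset[-1,1]^L$, none of which lies in the zero set of a nonzero polynomial of degree at most $L$ on its ambient space. Choose them so that $0\in\Omega_\sigma$, $0\in\Omega_\xi$, and $|p_k-p_k^*|+|\sigma\gamma_k|\le p_k^*/4$ throughout. Let $\E_\Omega$ denote the uniform average over their product $\Omega$.

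Fix a linear right inverse $M$ of the map $x\mapsto\sum_kx_k\omega_k$ from $\R^L$ onto $\R^2$. At each point of $\Omega$, and for $\tau\in\R^2$, let $g=g(\tau,\delta)\in\R^2$ solve
\[
\sum_k\frac{(Mg)_k-\sigma\gamma_k\xi_k}{1+\delta\xi_k}\,\omega_k=\tau .
\]
At $\delta=0$, the matrix of this linear system is the identity. The solution is therefore smooth in $(\tau,\delta)$ for small $|\delta|$, and
\[
g(\tau,0)=\tau+\sigma\sum_k\gamma_k\xi_k\omega_k .
\]
Set $\beta=\sigma\gamma+\delta Mg$ and $\alpha_k=\beta_k/(1+\delta\xi_k)$. Since $\sum_k\gamma_k\omega_k=0$, the defining equation gives $\sum_k\alpha_k\omega_k=\delta\tau$.

Let $\mathcal N$ be the space of functions $f$ on $\Omega$ with $\E_\Omega(f\mid p,\xi)=\E_\Omega(f\mid p,\sigma)=0$. For $\nu_1$, use the uniform law on $\Omega$ and $\tau=(\theta,0)$. For $\nu_0$, use the density $1+f$ with $f\in\mathcal N$, and $\tau=(0,z)$ with $z$ a function on $\Omega$. If $f,z,\theta,\delta$ are small, these are probability laws satisfying (a)--(c). It remains to choose $f$ and $z$.

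\emph{Step 2: the moment equations.} Since $\beta$ is linear in $(\sigma,g)$, it suffices to match polynomials of degree at most $L$ in $(p,\sigma,r,g)$. Let $\mathcal F$ consist of those that vanish whenever $(\sigma,g)=0$ and whenever $(r,g)=0$. Every such polynomial is the sum of a member of $\mathcal F$, a polynomial in $(p,r)$, and a polynomial in $(p,\sigma)$. The last two are matched by (c). We must therefore solve $\Psi=0$, where $\Psi(f,z;\theta,\delta)$ is the linear functional on $\mathcal F$ given by
\[
F\longmapsto\E_\Omega\bigl[(1+f)\,F\{p,\sigma,r,g((0,z),\delta)\}-F\{p,\sigma,r,g((\theta,0),\delta)\}\bigr].
\]
The map $\Psi$ is smooth and vanishes at the origin. Write $F^\circ(p,\sigma,\xi)=F\{p,\sigma,r,g(0,0)\}$. At the origin, the derivative of $\Psi$ in the direction $(f,z)$ is
\[
F\longmapsto\E_\Omega\bigl[fF^\circ+z\,(\partial F/\partial g_2)^\circ\bigr].
\]

\emph{Step 3: this derivative is onto the dual of $\mathcal F$.} Suppose that $F\in\mathcal F$ is annihilated for all $(f,z)$. Then $(\partial F/\partial g_2)^\circ=0$ on $\Omega$. Moreover, $F^\circ$ is orthogonal to $\mathcal N$, so on $\Omega$ it is a function of $(p,\xi)$ plus a function of $(p,\sigma)$. Hence, on $\Omega$,
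\[
F^\circ(p,\sigma,\xi)=F^\circ(p,0,\xi)+F^\circ(p,\sigma,0)-F^\circ(p,0,0)=0,
\]
where each term vanishes by the definition of $\mathcal F$. Both $F^\circ$ and $(\partial F/\partial g_2)^\circ$ have degree at most $L$ in each of $p$, $\sigma$, and $\xi$ separately. By the choice of $\Omega$, they vanish identically. Lemma~\ref{lem:alg}, applied for each $\sigma\ne0$, gives $F=0$.

The implicit function theorem now provides a solution $(f,z)$ for all $(\theta,\delta)$ near zero, tending to zero with $(\theta,\delta)$. Fix sufficiently small $\theta>0$ and $\delta_0>0$.
\end{proof}

\section{Lower bounds}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the method of two fuzzy hypotheses in the following form \citep[Theorem 2.15]{tsybakov2009}. Suppose that a real parameter is constant under each of two priors, and that its two values differ by $\Delta$. If the two mixture laws of the data satisfy $H^2\le1$, then the minimax root mean squared error is at least an absolute constant times $\Delta$.

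\subsection{A common experiment}

Let $T$ be an observed variable with a fixed law, whose range is divided into finitely many cells. Let $\psi(T,v)$ satisfy $|\psi|\le1$ and $\int\psi(T,v)\,dv=0$ for every $T$. Under hypothesis $j\in\{0,1\}$, draw $(p,\sigma,\xi,\alpha)\sim\nu_j$ independently for each cell. Given these draws, generate $n$ independent records $(T,A,S,SV)$ as follows. Given $T$, and using the draw for its cell, the pair $(V,A)$ has density
\[
p_k+\psi(T,v)\alpha_k\in[p_k^*/2,\,3p_k^*/2]
\]
at $(v,a_k)$, and $\Pp(S=1\mid T,V,A=a_k)=(1+\delta\xi_k)/2$. By Lemma~\ref{lem:prior}(b), for every realization of the draws,
\begin{equation}\label{eq:sep}
\E(A\mid T,V)=j\,\theta\delta\,\psi(T,V)\qquad\text{under hypothesis }j.
\end{equation}

\begin{lemma}\label{lem:hell}
Suppose that every cell has probability at most $\mu/n$, where $\mu\le C_0$. Suppose also that $\psi$ vanishes outside cells of total probability $b_1$, and that $\{v:\psi(T,v)\ne0\}$ has volume at most $b_2$ for every $T$. Then the two mixture laws satisfy
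\[
H^2\le C\delta^2nb_1b_2\,\mu^L,
\]
where $C$ may depend on $C_0$.
\end{lemma}

\begin{proof}
Condition on $T_1,\ldots,T_n$, whose law is the same under both hypotheses. Different cells are then independent. Given the draw for its cell, a record with $A=a_k$ has density
\[
\tfrac12(p_k-\delta r_k)\quad\text{if }S=0,\qquad
\tfrac12\{p_k+\delta r_k+\psi(T,v)\beta_k\}\quad\text{if }S=1,\ V=v,
\]
with respect to a measure of total mass $2L$. These densities lie between two positive constants. For a cell containing $N$ records, let $\ell_0$ and $\ell_1$ be the means of the product of their densities under $\nu_0$ and $\nu_1$.

If $N\le L$, then $\ell_0=\ell_1$ by Lemma~\ref{lem:prior}(d). For any $N$, the product depends only on $(p,\xi)$ unless some complete record has $\psi\ne0$. By (c), the difference $\ell_0-\ell_1$ is therefore supported on a set of measure at most $C^Nb_2$, and it is zero in cells where $\psi$ vanishes. By (a), each factor is within $C\delta$ of $(p_k+S\psi\sigma\gamma_k)/2$. The product of these approximations has the same mean under both laws, again by (c). Thus $|\ell_0-\ell_1|\le C^N\delta$. Since $\ell_0\ge c^N$, the squared Hellinger distance for this cell is at most $C^N\delta^2b_2\ind\{N>L\}$.

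Squared Hellinger distance is subadditive over independent cells. A cell of probability $P_b$ contains exactly $N$ records with probability at most $(nP_b)^N/N!$. Averaging over the $T_i$ and summing over cells where $\psi$ does not vanish gives
\[
H^2\le\delta^2b_2\sum_b\sum_{N>L}\frac{(CnP_b)^N}{N!}
\le C\delta^2b_2\sum_b(nP_b)^{L+1}\le C\delta^2nb_1b_2\,\mu^L.\qedhere
\]
\end{proof}

For an integer $J$ and $\rho=1/J$, define
\[
\mathcal G=\bigcup_{i=1}^J\bigl[(i-\tfrac34)\rho,\ (i-\tfrac14)\rho\bigr].
\]
This set has length $1/2$ and is $16$-regular. For radii $r\le8\rho$, use the interval containing the given point. For larger radii, count the at least $r/\rho-2$ full periods within distance $r$. Hence $\mathcal G^q$ is $16^q$-regular.

Any function equal to $(1+\delta\xi)/2$ on each cube of $\mathcal G^q$, with a separate $\xi\in[-1,1]$ for each cube, extends to a member of $\Hh^t(B)$ with values in $[1/4,3/4]$, provided that $\delta\le c\rho^t$. To obtain the extension, add to $1/2$ disjoint rescaled multiples of a smooth function with values in $[0,1]$ that equals one on $[-1/4,1/4]^q$ and is supported inside $(-1/2,1/2)^q$.

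\subsection{The lower bound in Theorem~\ref{thm:main}}

Let $t>0$ be arbitrary. Choose a smooth $\phi$ supported in $[-1,1]^d$ with $|\phi|\le1$, $\phi(0)=1$, and $\int\phi(u,v)\,dv=0$ for all $u$. Put $\psi(x)=\phi\{(x-x_0)/h\}$, where $x_0$ is a point of $\mathcal X\cap[1/4,3/4]^d$.

For the first term in \eqref{eq:rate}, take $\pi=1$, uniform $X$, $h=n^{-1/(2s+d)}$, and $\delta=c_0h^s$ with $c_0$ small. Compare a uniform response with the conditional probabilities $1/K+\delta\psi(x)(\ind\{k=1\}-\ind\{k=2\})$. Then $H^2\le Cn\delta^2h^d\le1$, and the values of $m(x_0)$ differ by $\delta|y_1-y_2|$. The same argument with the conditional density $1+\delta\psi(x)(2y-1)$ gives the first term of the lower bound in Theorem~\ref{thm:cont}.

It remains to consider $t<d_1s/(2s+d)$, where $\varepsilon_n$ equals the second term in \eqref{eq:rate}. Take
\[
h=\varepsilon_n^{1/s},\qquad J=\lceil\varepsilon_n^{-1/t}\rceil,\qquad \delta=c_0\varepsilon_n .
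\]
In this regime $t<s$ and $\varepsilon_n\le n^{-t/d_1}$, so $\rho\le h$ and $n\rho^{d_1}\le1$. Choose $p^*$ with entries in $[1/(2K),2/K]$ whose mean $m_0=\sum_ky_kp_k^*$ differs from every $y_k$. Use the common experiment with $L=K$, $a_k=y_k-m_0$, and $Y=m_0+A$. Let $T=U$ be uniform on $\mathcal U=\mathcal G^{d_1}$, with the cubes of this set as cells.

By \eqref{eq:sep}, the regression function is $m_0$ under one hypothesis and $m_0+\theta\delta\psi$ under the other. The joint density is $2^{d_1}(p_k+\psi\alpha_k)$. For small $c_0$, every generated law therefore belongs to $\mathcal P_K$. Apply Lemma~\ref{lem:hell} with $\mu=n\rho^{d_1}$, $b_1\le Ch^{d_1}$, and $b_2\le Ch^{d_2}$. It gives
\[
H^2\le Cc_0^2\,n^{K+1}\varepsilon_n^{2+d/s+Kd_1/t}=Cc_0^2\le1
\]
for small $c_0$. The two values of $m(x_0)$ differ by $\theta c_0\varepsilon_n$, which proves the bound. \qed

\subsection{The lower bounds in Theorems~\ref{thm:cov} and~\ref{thm:cont}}

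Both proofs split one continuous variable into arbitrarily many levels. Take $q=d_1$ for Theorem~\ref{thm:cov} and $q=d_1+1$ for Theorem~\ref{thm:cont}. We may assume $t\le q/2$: this is a hypothesis of the former, and otherwise the first term dominates in the latter.

Fix an even $L\ge4$. Let $p^*$ be uniform and $a_k=(k-1/2)/L-1/2$, so that the $a_k$ are distinct, nonzero, and sum to zero. Let $J$ be the smallest multiple of $L$ that is at least $n^{(L+1)/(2t+Lq)}$, and put $\delta=c_0\rho^t$. Since $t\le q/2$, we have $n\rho^q\le1$.

Each point of $\mathcal G$ can be written uniquely as $1/2+a_k+\zeta$ with $|\zeta|<1/(2L)$. The possible values of $\zeta$ form a symmetric set that does not depend on $k$. Let $T=(\zeta,U')$, where $\zeta$ is uniform on this set and $U'$ is independent and uniform on $\mathcal G^{q-1}$. Form each cell by joining a cube in the support of $T$ to its mirror image under $\zeta\mapsto-\zeta$. Use the common experiment with $\psi=2v^{(1)}-1$, and put
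\[
Y'=1/2+A+\zeta .
\]
The density of $(Y',U',V)$ lies in $[2^{q-1},3\cdot2^{q-1}]$ on $\mathcal G^q\times[0,1]^{d_2}$, whatever the value of $L$. The selection probability is constant on each cube of $\mathcal G^q$, so it extends to $\Hh^t(B)$ for small $c_0$. Because the cells are mirrored, $\zeta$ is symmetric given $(U',V)$. Thus \eqref{eq:sep} gives
\begin{equation}\label{eq:fold}
\E(Y'\mid U',V)=1/2+j\,\theta\delta\,(2V^{(1)}-1)\qquad\text{under hypothesis }j.
\end{equation}
Lemma~\ref{lem:hell}, with $b_1=b_2=1$ and $\mu=2Ln\rho^q$, gives
\[
H^2\le Cc_0^2\,n^{L+1}\rho^{2t+Lq}\le Cc_0^2\le1
\]
for small $c_0$.

For Theorem~\ref{thm:cont}, set $U=U'$ and $Y=Y'$. By \eqref{eq:fold}, every generated law lies in $\mathcal P_\infty$, and the two regression functions differ by $\theta\delta$ wherever $v^{(1)}=1$.

For Theorem~\ref{thm:cov}, set $U=(Y',U')$ and add an independent response that is uniform on $\{y_1,\ldots,y_K\}$. This does not change $H^2$, and every generated law lies in $\mathcal P_K$. Under hypothesis 0, \eqref{eq:fold} gives $\Cov(U^{(1)},V^{(1)})=0$. Under hypothesis 1, $V$ is uniform by Lemma~\ref{lem:prior}(b), and the covariance is $\theta\delta/6$.

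In both cases, the minimax error is at least $c\,n^{-t(L+1)/(2t+Lq)}$. The exponent tends to $t/q$ as $L\to\infty$, so choosing $L$ large in terms of $\eta$ completes both proofs. \qed

\end{document}
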